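# On the Distinguishability of a Generator That Is Still Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-contrastive estimation (SCE) trains a model to tell data from its own samples, and has the same expected gradient as maximum likelihood estimation (MLE). We ask whether the samples produced *during* training would pass for data if a discriminator were shown all of them. For well-specified exponential families with bounded features, the answer separates the two methods and has a sharp threshold.

(i) With a constant learning rate $\eta$, the KL divergence from the entire infinite stream of SCE samples to an i.i.d. data stream is at most $|\theta_0-\theta^*|^2/2\eta$. This holds for unmodified SCE when the features have constant norm, and otherwise after an $O(\eta)$ correction to the sampler.

(ii) A variant of SCE converges to the data distribution at any rate $\delta_t$ with $\sum_t t^{-3}\delta_t^{-4}<\infty$, while keeping this divergence arbitrarily small.

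(iii) If the sum diverges, every algorithm with rate $\delta_t$ is detected with probability one, for almost every parameter. So is every consistent algorithm that does not train on the samples it emits.

In particular, an error of order $t^{-1/2}(\log t)^a$ is compatible with fooling the discriminator exactly when $a>1/4$.

## 1 Introduction

Noise-contrastive estimation (Gutmann and Hyvärinen, 2010) and generative adversarial networks (Goodfellow et al., 2014) both rely on a classifier that separates real samples from fake ones. Goodfellow (2014) considered refreshing the noise distribution with a copy of the model at every step. He called this self-contrastive estimation and showed that its expected gradient is that of MLE. He also noted that its objective stays at the chance value $-2\log 2$, because its classifier compares two identical models.

That observation leaves open how a competent classifier would fare. We therefore show every fake produced in training, in order, to a discriminator that knows the data distribution. It does not see the training examples.

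Let $x_1,x_2,\dots$ be i.i.d. from $p_d$. At step $t$, a *learner* forms a distribution $g_t$ from a random seed, the data $x_1,\dots,x_t$ and its earlier fakes. It then emits a fake $y_t\sim g_t$. Its *error* is
$$e_t=\mathbb E\,\mathrm{TV}(g_t,p_d).$$
Write $P$ and $Q$ for the laws of the infinite sequences $(x_t)$ and $(y_t)$. The value of the distinguishability game on the first $n$ samples is
$$V_n=\sup_D\ \mathbb E\log D(x_1,\dots,x_n)+\mathbb E\log\big(1-D(y_1,\dots,y_n)\big).$$
This exceeds $-2\log2$ by twice a Jensen–Shannon divergence, so $V_n\le-2\log 2+\mathrm{KL}(Q\|P)$ for all $n$. If $Q$ and $P$ are mutually singular, written $Q\perp P$, then $V_n\to0$ and the discriminator wins outright.

The learner that copies $y_t=x_t$ has $Q=P$, but its error does not tend to zero. An accurate learner, on the other hand, repeats nearly the same small mistake many times. The usual chain-rule bound $\sum_{t\le n}\mathbb E\,\mathrm{KL}(g_t\|p_d)$ grows like $\log n$ even at the parametric rate. It is therefore unclear whether a generator can both converge and go undetected.

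Existing analyses of related training rules concern parameters or moments. Glaser et al. (2024) prove parametric rates for contrastive divergence, and Babichev and Bach (2018) show that averaged moments converge under a constant learning rate. The closest work on undetectability is sample amplification (Axelrod et al., 2020, 2024), which turns $n$ samples into a slightly larger batch that passes for i.i.d. data. There the horizon is fixed, and the outputs need not be drawn from accurate models. Here one stream must pass at all horizons while its generator converges. We show:

- SCE fools the discriminator forever, up to a cost paid once at initialization.
- It can do so while converging at any rate $\delta_t$ for which $\sum_t t^{-3}\delta_t^{-4}$ is finite.
- No learner can do so at a rate for which the sum is infinite. In particular, MLE cannot.

Throughout, the model is $p_\theta(x)=\exp(\theta\cdot T(x)-A(\theta))$ with respect to a finite measure on a standard Borel space. The features $T\in\mathbb R^d$ satisfy $|T|\le B$ with $B\ge1$, and are not almost surely confined to an affine hyperplane. We assume $p_d=p_{\theta^*}$, with $\theta^*$ in a known ball $\Theta=\{|\theta|\le R\}$. A *rate* is a positive nonincreasing sequence $\delta_t\to0$. Unless stated otherwise, constants $c,C>0$ depend only on the model and $R$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

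Let $m(\theta)$ and $H(\theta)$ be the mean and covariance of $T$ under $p_\theta$. There is $\lambda>0$ with $\lambda I\preceq H\preceq B^2I$ on $\Theta$. Let $\hat\theta$ maximize the likelihood over $\Theta$ for $n$ points with mean feature $\bar T$. First-order optimality and strong convexity give $|\hat\theta-\theta^*|\le|\bar T-m(\theta^*)|/\lambda$. For i.i.d. points from $p_d$, Hoeffding's inequality then gives
$$\mathbb E\exp\big(cn|\hat\theta-\theta^*|^2\big)\le C.\tag{1}$$
In particular, the learner that samples from the current MLE has error $O(t^{-1/2})$.

## 2 Self-contrastive estimation fools the discriminator

With one real sample $x$ and one fake $y$, the SCE gradient is
$$\tfrac12\nabla\log p_\theta(x)-\tfrac12\nabla\log p_\theta(y)=\tfrac12\big(T(x)-T(y)\big).$$
Absorbing the $\tfrac12$ into the learning rate, the update is $\theta_{t+1}=\theta_t+\eta(T(x_{t+1})-T(y_t))$. We split it into two halves:
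$$\theta_t=u_{t-1}+\eta T(x_t),\qquad y_t\sim q_{\theta_t},\qquad u_t=\theta_t-\eta T(y_t),\tag{2}$$
and we take the generator to be
$$q_\theta(y)\propto\exp\big(\theta\cdot T(y)-\tfrac\eta2|T(y)|^2\big).$$
If $|T|$ is constant, then $q_\theta=p_\theta$ and (2) is exactly SCE. This covers softmax models and fully visible Boltzmann machines with $\pm1$ units. For other models the quadratic term is our correction.

**Theorem 1.** *Run (2) with any $\eta>0$, from $u_0\sim N(\theta_0,\eta I)$ independent of the data. Then*
$$\mathrm{KL}(Q\|P)\le\frac{|\theta_0-\theta^*|^2}{2\eta}.$$

The reason is that one step preserves a product distribution.

**Lemma 1.** *If $(u_{t-1},x_t)\sim N(\theta^*,\eta I)\otimes p_d$, then $(u_t,y_t)$ has the same law.*

*Proof.* The joint density of $(\theta_t,x_t)$ at $(\theta,x)$ is proportional to
$$\exp\Big(-\frac{|\theta-\eta T(x)-\theta^*|^2}{2\eta}+\theta^*\cdot T(x)\Big)=\exp\Big(-\frac{|\theta-\theta^*|^2}{2\eta}\Big)\exp\Big(\theta\cdot T(x)-\frac\eta2|T(x)|^2\Big).$$
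So the conditional law of $x_t$ given $\theta_t$ is $q_{\theta_t}$, and $(\theta_t,y_t)$ has the same law as $(\theta_t,x_t)$. Apply the map $(\theta,x)\mapsto(\theta-\eta T(x),x)$ to both pairs. ∎

*Proof of Theorem 1.* First let $\theta_0=\theta^*$. We claim that $(y_1,\dots,y_t,u_t)\sim p_d^{\otimes t}\otimes N(\theta^*,\eta I)$. If this holds at $t-1$, the earlier fakes are independent of $(u_{t-1},x_t)$, and hence of $(u_t,y_t)$. Lemma 1 completes the induction, so $Q=P$.

For general $\theta_0$, it follows that $Q$ and $P$ are the images of $N(\theta_0,\eta I)$ and $N(\theta^*,\eta I)$ under the same Markov kernel. The data processing inequality gives the bound. ∎

For small $\eta$ this is far from copying the current example: changing $x_t$ changes the density of $g_t$ by a factor of at most $e^{4\eta B^2}$.

The mechanism in Lemma 1 has precedents. Hasenbusch et al. (1994), building on Creutz (1983), estimate couplings with an auxiliary "demon" that exchanges sufficient statistics with fresh samples and preserves a product measure. The lemma says that the SCE parameter is itself such a demon, with a Gaussian law. The Gaussian posterior computation is familiar from stochastic localization (El Alaoui and Montanari, 2022). Bolsinova et al. (2022) use simulated outcomes to build a rating system with a known invariant law. The independence of the outputs is an analogue of Burke's (1956) theorem for queues.

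## 3 Lowering the learning rate without being detected

A constant learning rate leaves fluctuations of size $\sqrt\eta$. To converge we must lower it, and each reduction disturbs the product distribution of Lemma 1. Here we show that the disturbances can have a small total cost.

**Theorem 2.** *Let $\delta_t$ be a rate with $\sum_t t^{-3}\delta_t^{-4}<\infty$, and let $\kappa>0$. There is a learner such that, uniformly over $\theta^*\in\Theta$,*
$$e_t=O(\delta_t)\qquad\text{and}\qquad\mathrm{KL}(Q\|P)\le\kappa.$$

The learner is SCE with weight decay toward the MLE of *its own earlier fakes*.

**The algorithm.** Since $\delta_t$ is monotone, grouping terms dyadically gives
$$\sum_t t^{-3}\delta_t^{-4}<\infty\iff\sum_k\big(2^{-k}\delta_{2^k}^{-2}\big)^2<\infty.\tag{3}$$
Define
$$J_k=B^2+\sup_{j\ge k}4^{k-j}\delta_{2^{j+1}}^{-2},\qquad s_k=2^{-k}J_k.$$
Then $J_k\le J_{k+1}\le4J_k$. Also
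$$s_k\le B^22^{-k}+\sum_{j\ge k}2^{k-j}\big(2^{-j}\delta_{2^{j+1}}^{-2}\big),$$
so $\sum_k s_k^2<\infty$ by (3) and Young's convolution inequality.

Call the steps $2^k<t\le2^{k+1}$ *epoch $k$*. We will choose a small $b_0\in(0,1]$ and a large integer $k_0\ge1$. Set $b_t=b_0$ for $t\le2^{k_0}$, and $b_{2^k}=\sqrt{J_k}$ for $k>k_0$. Within each epoch $k\ge k_0$, hold $b_t$ constant for the first half and increase it linearly over the second half.

Start from $u_0\sim N(0,b_0^{-2}I)$. At step $t$, apply (2) with $\eta=b_{t-1}^{-2}$ and call the result $u_t^-$. Then set
$$u_t=\hat\theta_k+\frac{b_{t-1}}{b_t}\big(u_t^--\hat\theta_k\big),$$
where $k$ is the current epoch and $\hat\theta_k$ is the MLE over $\Theta$ computed from $y_1,\dots,y_{2^k}$. When $b_t=b_{t-1}$ this means $u_t=u_t^-$.

**An exact change of measure.** Put
$$z_t=b_t(u_t-\theta^*),\quad z_t^-=b_{t-1}(u_t^--\theta^*),\quad \alpha_t=b_t-b_{t-1},\quad h_k=\hat\theta_k-\theta^*.$$
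In these coordinates the weight decay is a translation, $z_t=z_t^-+\alpha_th_k$. Likewise $z_0=z_0^--b_0\theta^*$, where $z_0^-=b_0u_0$ is standard normal. Define
$$W_t=\frac12\sum_{r=0}^t\big(|z_r|^2-|z_r^-|^2\big).$$
All moments of these variables are finite. We have $\mathbb EW_0\le b_0^2R^2/2$, and for $t$ in epoch $k$,
$$W_t-W_{t-1}=\alpha_th_k\cdot z_t-\tfrac12\alpha_t^2|h_k|^2\le\alpha_th_k\cdot z_t.\tag{4}$$
The following identity is of the type introduced by Jarzynski (1997).

**Lemma 2.** *Reweighting the process by $e^{-W_t}$ gives a probability measure under which $(y_1,\dots,y_t,z_t)\sim p_d^{\otimes t}\otimes N(0,I)$.*

*Proof.* The standard normal density $\phi$ satisfies
$$\phi(z)e^{-(|z+a|^2-|z|^2)/2}=\phi(z+a).\tag{5}$$
This proves the case $t=0$. Assume the claim at $t-1$. The weight $e^{-W_{t-1}}$ depends only on the past, so it does not alter the next transition. Under this weight, Lemma 1 gives $(y_1,\dots,y_t,z_t^-)\sim p_d^{\otimes t}\otimes N(0,I)$. The translation $a=\alpha_th_k$ is a function of the fakes. Condition on them and apply (5). ∎

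The KL divergence from the original measure to the reweighted one is $\mathbb EW_t$. Thus $M_t:=1+\mathbb EW_t\ge1$, and by data processing,
$$\mathrm{KL}(Q\|P)\le\sup_tM_t-1.\tag{6}$$

Lemma 2 also controls moments. Write $n=2^k$ and $N_t=1+\max_{r\le t}\|(W_r)_+\|_2$. By the lemma and (1),
$$\mathbb Ee^{|z_t|^2/4-W_t}\le C,\qquad \mathbb Ee^{cn|h_k|^2-W_n}\le C.$$
Jensen's inequality gives
$$\|z_t\|_2^2\le CM_t,\qquad n\|h_k\|_2^2\le CM_n.\tag{7}$$
The inequality $x_+^2\le2e^x$ and the triangle inequality give
$$\|z_t\|_4^2\le CN_t,\qquad n\|h_k\|_4^2\le CN_n.\tag{8}$$
These constants do not depend on $b_0$ or $k_0$.

*Proof of Theorem 2.* We bound $M_t$ twice, first crudely and then using the fact that SCE forgets past translations.

*The crude bound.* Over epoch $k\ge k_0$ the $\alpha_t$ sum to at most $2\sqrt{J_k}$. By Hölder's inequality and (8),
$$\Big\|\sum_{n<t\le2n}\alpha_t|h_k||z_t|\Big\|_2\le C_0\sqrt{s_k}\,N_{2n}.\tag{9}$$
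With (4), this gives $N_{2n}\le N_n+C_0\sqrt{s_k}N_{2n}$. Take $k_0$ so large that $C_0\sqrt{s_k}\le1-2^{-1/4}$ for all $k\ge k_0$. Since $N_{2^{k_0}}=N_0\le C$,
$$N_{2n}\le C2^{(k-k_0)/4}\le Cn^{1/4}.\tag{10}$$
Applying (4), (9) and (10) to epoch $k_0$ shows that
$$M_t\le1+b_0^2R^2/2+C\sqrt{s_{k_0}}\qquad(t\le2^{k_0+1}).\tag{11}$$

*The refined bound.* Fix an epoch $k>k_0$, and drop the subscript from $J_k$, $s_k$ and $h_k$. Every learning rate in this epoch satisfies $1/(4J)\le\eta\le1/J\le B^{-2}$.

The log densities of $g_t=q_{\theta_t}$ and $p_{u_{t-1}}$ differ by $O(\eta)$ uniformly. Since $T$ is bounded, we also have
$$m(u)=m(\theta^*)+H(\theta^*)(u-\theta^*)+O(|u-\theta^*|^2)$$
for all $u\in\mathbb R^d$. Let $\mathcal G_t$ be the history through step $t$. From $z_t^-=z_{t-1}+\sqrt\eta\,(T(x_t)-T(y_t))$ we obtain
$$\mathbb E[z_t\mid\mathcal G_{t-1}]=\big(I-\eta H(\theta^*)\big)z_{t-1}+\alpha_th+O\big(\eta^{3/2}(1+|z_{t-1}|^2)\big).$$
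Put $\bar z_t=\mathbb E[z_t\mid\mathcal G_n]$. Using $\alpha_t\le4\sqrt J/n$, (8) and (10),
$$\|\bar z_t\|_2\le\Big(1-\frac\lambda{4J}\Big)\|\bar z_{t-1}\|_2+\frac{4\sqrt J}n\|h\|_2+CJ^{-3/2}n^{1/4}.$$
Iterate this from time $n$. For $t$ in the second half of the epoch,
$$\|\bar z_t\|_2\le e^{-\lambda/(8s)}\|z_n\|_2+\frac{CJ^{3/2}}n\|h\|_2+\frac{Cn^{1/4}}{\sqrt J}\le Cs^{3/2}\sqrt{M_n}+\frac{Cn^{1/4}}{\sqrt J}.$$
The last step uses (7) and $e^{-\lambda/(8s)}\le Cs^{3/2}$.

The vector $h$ is $\mathcal G_n$-measurable, and $\alpha_t=0$ in the first half of the epoch. Taking expectations in (4), for every $t$ in the epoch,
$$M_t-M_n\le2\sqrt J\,\|h\|_2\max_{3n/2<r\le2n}\|\bar z_r\|_2\le C\big(s^2+n^{-1/4}\big)M_n.$$
Together with (11), this yields
$$\sup_tM_t\le\big(1+b_0^2R^2/2+C\sqrt{s_{k_0}}\big)\exp\Big(C\sum_{k>k_0}\big(s_k^2+2^{-k/4}\big)\Big).$$
The right side is at most $1+\kappa$ for small $b_0$ and large $k_0$. By (6), $\mathrm{KL}(Q\|P)\le\kappa$.

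Finally, (7) now shows that $\|z_t\|_2$ is bounded. For $t$ in epoch $k>k_0$,
$$e_t\le C\big(\mathbb E|u_{t-1}-\theta^*|+1/J_k\big)=O(J_k^{-1/2}),$$
and $J_k^{-1/2}\le\delta_{2^{k+1}}\le\delta_t$. ∎

## 4 Maximum likelihood cannot fool the discriminator

We now show that the condition in Theorem 2 is necessary, and that feedback from the fakes is necessary too. The learner below is arbitrary, and its generators need not belong to the model. Let $T_1$ be the first feature.

**Theorem 3.** *Fix a learner.*

*(a) Let $\delta_t$ be a rate with $\sum_tt^{-3}\delta_t^{-4}=\infty$. Then $Q\perp P$ for Lebesgue-almost every $\theta^*\in\Theta$ at which $e_t=O(\delta_t)$.*

*(b) Suppose that $g_t$ never depends on earlier fakes. Then $Q\perp P$ for almost every $\theta^*\in\Theta$ at which $n^{-1}\sum_{t\le n}\mathrm{Var}_{g_t}T_1$ exceeds some positive constant with probability tending to one.*

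Part (a) covers MLE and every other method with error $O(t^{-1/2})$. The variance condition in (b) holds whenever $e_t\to0$, however slowly. It also holds when every $g_t$ is a model with parameter in $\Theta$. So (b) covers projected stochastic gradient ascent on the exact likelihood, with any learning rates. The exceptional null set cannot be removed, since a learner might always sample from one fixed model.

The discriminator exploits the discrepancy
$$Z_n=\sum_{t\le n}\big(T_1(y_t)-T_1(x_t)\big),\qquad D_k=2^{-k/2}Z_{2^k}.$$
The learner knows $Z_n$, but does not know the sampling error of its data. It therefore cannot make the two cancel, and sums of fakes are overdispersed. Averaging over a prior to express this is in the spirit of the lower bounds of Axelrod et al. (2024). Here we must accumulate a vanishing amount of evidence over infinitely many scales.

**Lemma 3.** *Fix a learner and weights $c_k\ge0$ with $\sum_k c_k^2<\infty$. For almost every $\theta^*\in\Theta$, if $\sum_kc_k\min(D_k^2,1)=\infty$ almost surely, then $Q\perp P$.*

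*Proof.* Write $\theta$ for the true parameter, and let $m_1(\theta)$ and $v=v(\theta)\in[\lambda,B^2]$ be the mean and variance of $T_1$. For $n=2^k$ define
$$\xi_k=\frac1{\sqrt n}\sum_{t\le n}\big(T_1(x_t)-m_1(\theta)\big),\qquad \zeta_k=\frac1{\sqrt n}\sum_{t\le n}\big(T_1(y_t)-m_1(\theta)\big)=\xi_k+D_k.$$
Let $\psi(w)=e^{-w^2/2}$. For a standard normal $G$, set
$$\Psi(v,D)=\mathbb E\psi(\sqrt vG+D)=(1+v)^{-1/2}e^{-D^2/(2+2v)}.$$
The discriminator's statistic depends only on $\theta$ and the stream it is shown:
$$S_K(y)=\sum_{k\le K}c_k\big(\Psi(v,0)-\psi(\zeta_k)\big).$$
Since $\Psi(v,0)-\Psi(v,D)\ge c\min(D^2,1)$,
$$S_K(y)\ge c\sum_{k\le K}c_k\min(D_k^2,1)+\rho_K,\qquad \rho_K=\sum_{k\le K}c_k\big(\Psi(v,D_k)-\psi(\zeta_k)\big).\tag{12}$$

Draw $\theta$ from a smooth density $\pi$ that is positive in the interior of $\Theta$ and zero outside. We claim that, under the joint law,
$$\sup_K\mathbb E|\rho_K|<\infty.\tag{13}$$

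Let $\mathcal F_k$ be generated by the seed, the data and the fakes through time $n=2^k$. The learner has no other access to $\theta$, so the posterior density given $\mathcal F_k$ is proportional to $\pi(\theta)\prod_{t\le n}p_\theta(x_t)$. The derivative of the log likelihood in the first coordinate of $\theta$ is $\sqrt n\,\xi_k$, and $\partial_1\xi_k=-\sqrt n\,v$. Integration by parts gives, for every $C^1$ function $f$,
$$\mathbb E\big[vf'(\xi_k)-\xi_kf(\xi_k)\mid\mathcal F_k\big]=n^{-1/2}\,\mathbb E\big[f(\xi_k)\,\partial_1\log\pi(\theta)\mid\mathcal F_k\big].\tag{14}$$

We use Stein's lemma (Chen et al., 2011, Lemma 2.4): for 1-Lipschitz $\chi$, the equation $f'(w)-wf(w)=\chi(w)-\mathbb E\chi(G)$ has a $C^1$ solution with $|f|\le2$ and $|f'|\le1$.

Let $\hat v$ be $v$ evaluated at the MLE from $x_1,\dots,x_n$. By (1), $\mathbb E|\hat v-v|\le Cn^{-1/2}$. Given $\mathcal F_k$, both $\hat v$ and $D_k$ are fixed. Rescaling Stein's lemma gives a solution of
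$$\hat vf'(w)-wf(w)=\psi(w+D_k)-\Psi(\hat v,D_k)$$
with $|f|,|f'|\le C$. Insert it in (14). We have $\mathbb E|\partial_1\log\pi|=\int|\partial_1\pi|<\infty$, and $\Psi$ is Lipschitz in $v$ uniformly in $D$. Hence
$$\mathbb E\,\Big|\mathbb E[\psi(\zeta_k)\mid\mathcal F_k]-\Psi(v,D_k)\Big|\le C2^{-k/2}.\tag{15}$$

It remains to control $U_k=\psi(\zeta_k)-\mathbb E[\psi(\zeta_k)\mid\mathcal F_k]$. This satisfies $|U_k|\le1$ and $\mathbb E[U_k\mid\mathcal F_k]=0$. For $j<k$, form $\tilde\zeta_j$ from $\zeta_j$ by replacing $m_1(\theta)$ with the mean of $T_1$ over the first $2^k$ data points. Then $\tilde\zeta_j$ is $\mathcal F_k$-measurable, so
$$|\mathbb EU_jU_k|=\big|\mathbb E\big[(\psi(\zeta_j)-\psi(\tilde\zeta_j))U_k\big]\big|\le\mathbb E|\zeta_j-\tilde\zeta_j|\le B2^{(j-k)/2}.$$
Therefore $\mathbb E(\sum_{k\le K}c_kU_k)^2\le C\sum_k c_k^2$. With (15), this proves (13).

The copying learner has $D_k=0$, so for it (13) says that $\sup_K\mathbb E|S_K(x)|<\infty$. By Fatou's lemma, almost every $\theta$ admits a subsequence of $K$ along which
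$$\mathbb E\big[|\rho_K|+|S_K(x)|\ \big|\ \theta\big]$$
is bounded. Fix such a $\theta$ at which the series in the lemma diverges almost surely. Along the subsequence, $S_K(x)$ is tight, while (12) gives $S_K(y)\to\infty$ in probability. Thus $\mathrm{TV}(Q,P)=1$. ∎

*Proof of Theorem 3.* In each case we find numbers $r_k\in(0,1]$, independent of $\theta^*$, with $\sum_k r_k^2=\infty$ and the following property. At every $\theta^*$ satisfying the hypothesis, and for every $a\in(0,1/2)$,
$$\limsup_k\Pr\big(D_k^2<a^6r_k/2\big)\le Ca.\tag{16}$$
In this proof $C$ may depend on $\theta^*$ and the learner, but not on $a$.

This suffices. Since $(r_k)\notin\ell^2$, there are nonnegative $(c_k)\in\ell^2$ with $\sum_k c_kr_k=\infty$. Give index $k\le K$ the weight $c_kr_k$. By Markov's inequality, the indices at which the event in (16) occurs carry more than half of the total weight with probability at most $2Ca+o(1)$. So $\sum_k c_k\min(D_k^2,1)=\infty$ with probability at least $1-2Ca$. Let $a\to0$ and apply Lemma 3.

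*(a)* Put $n=2^k$, $L=\min(n,\delta_{n/2}^{-2})$ and $r_k=L/n$. Then $L\to\infty$, and $\sum_k r_k^2=\infty$ by (3). Let $\ell=\lfloor a^4L\rfloor\le n/2$.

At each step, conditionally on the past and on $x_t$, couple $y_t$ maximally with a sample $y_t'\sim p_d$. Then $\Pr(y_t\ne y_t')=e_t$. The pair $(x_t,y_t')$ has law $p_d\otimes p_d$ and is independent of the past. Write $Z_n=Z_{n-\ell}+X+E$, where
$$X=\sum_{n-\ell<t\le n}\big(T_1(y_t')-T_1(x_t)\big),\qquad E=\sum_{n-\ell<t\le n}\big(T_1(y_t)-T_1(y_t')\big).$$
The accuracy assumption gives $\mathbb E|E|\le C\ell L^{-1/2}\le Ca^2\sqrt\ell$. Hence $\Pr(|E|>a\sqrt\ell)\le Ca$.

The sum $X$ is independent of $Z_{n-\ell}$, and the distribution function of $X/\sqrt\ell$ converges uniformly to that of $N(0,2v(\theta^*))$. Hence
$$\Pr\big(|Z_{n-\ell}+X|\le2a\sqrt\ell\big)\le Ca+o(1).$$
Outside these two events, $D_k^2>a^2\ell/n\ge a^6r_k/2$ for large $k$. This proves (16).

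*(b)* Take $r_k=1$. Given the seed and the data, the fakes are independent. So $Z_n$ is a sum of independent bounded terms with total variance $\sigma_n^2=\sum_{t\le n}\mathrm{Var}_{g_t}T_1$. By the Berry–Esseen theorem, the conditional probability that $|Z_n|\le a\sqrt n$ is at most $C(a\sqrt n+1)/\sigma_n$. The variance condition gives (16). ∎

## 5 Discussion

The SCE gradient differs from the likelihood gradient by a term of mean zero, which is usually counted only as extra variance. Our results show that this term lets the generator compensate for the samples it has already emitted. Without such feedback, a consistent generator is eventually detected. With it, the whole training stream can pass for data.

Feedback does not make this free. A generator with error $\delta_t$ cannot keep its running feature sum much closer than $1/\delta_t$ to that of the data. The gap inflates the variance of the sum by a fraction of order $1/(t\delta_t^2)$. The discriminator gets essentially one new look each time $t$ doubles, and it wins when the squares of these fractions have infinite sum. Theorem 2 shows that there is no other obstruction. Thus $t^{-1/2}(\log t)^{1/4}$ is too fast to go undetected, while $t^{-1/2}(\log t)^{1/4+\epsilon}$ is attainable for every $\epsilon>0$.

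We have assumed a well-specified exponential family and exact sampling. The proof of Lemma 1 relies on a conserved sufficient statistic, and we do not know whether it has a counterpart for models with hidden units.
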